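# Maximal pairwise R squared under arbitrary dependence among covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening pairs of covariates requires a threshold for the largest R squared that a pair can reach by chance. We ask how badly a threshold calibrated on independent covariates can fail when the covariates are dependent. Under Gaussian errors, we show that a threshold with level $\alpha$ for independent Gaussian covariates has level at most $C\alpha\sqrt{\log(e/\alpha)}$ for every design matrix. The constant depends on neither the dimension $p$ nor the sample size $n$, and equicorrelated covariates attain this order. For subsets of any fixed size $k$, the sharp inflation factor is $\{\log(e/\alpha)\}^{(k-1)/2}$. It follows that the union bound is conservative by a diverging factor, for all designs at once, whenever $p\to\infty$ and $\log p=o(n)$. We also characterize the screening thresholds that are asymptotically valid for all designs.

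*Key words and phrases:* Best Subset Regression, Least Favorable Design, Pairwise Screening, Reverse Hypercontractivity, Spurious Correlation

## 1. Introduction

When a data set has many more covariates than observations, some small groups of covariates fit the response well by chance. Screening methods have to separate these groups from real signals. Sure Independence Screening (Fan and Lv, 2008) examines one covariate at a time. The procedure of Gong, Zhang and Liu (2019) also examines pairs, through their sample correlation and the R squared from regressing the response on them.

For independent covariates, much is known about such extremes. Cai and Jiang (2012) found the limit laws of the largest sample correlation between Gaussian covariates. Zhang (2017) obtained the law of the largest correlation with the response, uniformly in $n$. Fan, Shao and Zhou (2018) studied the largest R squared over subsets of size $k$. For isotropic covariates and $k\log(pn)=o(n^{1/7})$, they showed that $n$ times this statistic behaves like the sum of the $k$ largest of $p$ independent $\chi^2_1$ variables. For pairs, that sum is $4\log p-2\log\log p+O_P(1)$. For correlated covariates, their approximation needs a restricted eigenvalue condition and depends on the covariance matrix.

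The available bounds for arbitrary designs come from counting. Theorem 2 of Gong, Zhang and Liu (2019) states that, under the null model and for fixed $n\ge4$ and $\delta>0$, the maximal pairwise R squared satisfies
$$
P\big(R^2_{pn}\ge 1-p^{-(4+\delta)/(n-3)}\big)=O(p^{-\delta/2}). \tag{1.1}
$$
Counting also gives the design-free bounds used in post-selection inference (Berk et al., 2013; Bachoc, Blanchard and Neuvial, 2018). For pairs, it allows for $p^2$ tests, whereas independent covariates act like $p^2/\log p$ tests when $n$ is large.

Can dependence among the covariates fill this gap? For single covariates there is no gap to fill, and with known variance the inequality of Šidák (1967) shows that orthogonal designs are least favorable. For pairs the answer is less clear. Two nearly collinear covariates can fit the response through their difference while neither fits it alone, so dependence creates new ways to obtain a spurious fit.

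In this paper we answer the question for every fixed subset size $k$. Dependence can multiply the level $\alpha$ of a threshold by a factor of order $\{\log(e/\alpha)\}^{(k-1)/2}$, and by no more. In particular, the inflation stays bounded as $p$ grows. The upper bound holds for all $p$, $n$ and $\alpha$, with no condition on the design. To our knowledge, it is the first design-free bound for this statistic that improves on the order of the union bound. Lei (2026) studied the analogous question for the Benjamini–Hochberg procedure, where Gaussian factor models also cause inflation.

Section 2 gives an explicit threshold and bounds its level, first for arbitrary covariates and then for independent ones. Section 3 derives the comparison inequality and its consequences for screening, and shows that the inequality is sharp. Section 4 discusses what remains open. All proofs are in the Appendix.

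## 2. Extreme values of the R squared

Consider the linear model
$$
\mathbf y=\beta_0\mathbf 1+X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I_n),
$$
under the null hypothesis $\boldsymbol\beta=0$. The $n\times p$ design $X$ is either deterministic or independent of $\boldsymbol\varepsilon$. We write $P_X$ for probability under a general design, and $P_0$ when the entries of $X$ are independent standard normal variables.

Fix $k\ge2$, and assume throughout that $p\ge k$ and $n\ge k+2$. Let $R^2_s$ be the R squared from regressing $\mathbf y$ on an intercept and the covariates indexed by $s$, and put
$$
R^2_{pn}=\max_{|s|=k}R_s^2 .
$$
The letters $c$ and $C$ denote positive constants that depend only on $k$.

Let $\bar F$ be the survival function of the $\mathrm{Beta}\big(\frac k2,\frac{n-k-1}2\big)$ distribution. Then $P_X(R_s^2\ge r)\le\bar F(r)$, with equality if the centered columns in $s$ are linearly independent. For $0<\alpha\le1$, define
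$$
L_\alpha=\log(e/\alpha),\qquad
\theta_{p,n}(\alpha)=\min\Big\{1,\ \frac{L_\alpha}{\log p}+\frac{\log p}{n}\Big\},\qquad
N_{p,n}(\alpha)=p^k\,\theta_{p,n}(\alpha)^{k-1}.
$$
The quantity $N_{p,n}(\alpha)$ will serve as the effective number of tests. The corresponding threshold $r_{p,n}(\alpha)$ is defined by
$$
\bar F\big(r_{p,n}(\alpha)\big)=\alpha/N_{p,n}(\alpha). \tag{2.1}
$$
For pairs, $\bar F(r)=(1-r)^{(n-3)/2}$, and so $r_{p,n}(\alpha)=1-\{\alpha/(p^2\theta_{p,n}(\alpha))\}^{2/(n-3)}$.

### 2.1 Arbitrary covariates

At the threshold (2.1), the union bound gives a level of order $\alpha\,\theta_{p,n}(\alpha)^{1-k}$. For fixed $\alpha$, this can grow like $(\log p)^{k-1}$. Our main theorem removes the dependence on $p$.

**Theorem 1.** *For all $p$ and $n$, all $0<\alpha\le 1$, and every design $X$,*
$$
P_X\big(R^2_{pn}\ge r_{p,n}(\alpha)\big)\le C\alpha\,L_\alpha^{(k-1)/2}.
$$

For orthogonal columns, the reason for the gain is simple. The R squared of a subset is a sum of $k$ marginal terms, and each term is capped by the largest marginal fit. The sum can reach the threshold only if every term is close to the cap. This confines the fitted vector to a narrow range of directions.

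For a general design, the marginal fits need not say anything about the best subset. We therefore attach new directions to each covariate, by averaging the fitted vector over responses for which that covariate belongs to the best subset. With high probability, the best fit is close to a combination of $k$ nearly orthogonal directions of this kind. The accuracy of this approximation depends only logarithmically on the bound already known, so the argument can be repeated until $p$ disappears from the bound.

### 2.2 Independent Gaussian covariates

To use Theorem 1 for comparisons, we need the order of the level under independence over the same range of parameters.

**Theorem 2.** *For all $p$ and $n$ and all $0<\alpha\le1$,*
$$
c\alpha\le P_0\big(R^2_{pn}\ge r_{p,n}(\alpha)\big)\le C\alpha .
$$

The proof uses truncated first and second moments. For fixed $\alpha$ and $\log p=o(n^{1/7})$, the result agrees with the limit law of Fan, Shao and Zhou (2018). Together, Theorems 1 and 2 locate the worst case over all designs. We state the result for pairs.

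**Corollary 1.** *Let $k=2$ and $T_{pn}=-(n-3)\log(1-R^2_{pn})$. Let $p\to\infty$ with $n=n_p\ge4$. The following bounds hold for every sequence of designs.*

*(a) If $\log p=O(\sqrt n)$, then $T_{pn}\le 4\log p-2\log\log p+O_P(1)$.*

*(b) If $\sqrt n=O(\log p)$ and $\log p=O(n)$, then $T_{pn}\le 4\log p-2\log(n/\log p)+O_P(1)$.*

*(c) If $n=O(\log p)$, then $T_{pn}\le4\log p+O_P(1)$.*

*In each case, equality holds for independent Gaussian covariates.*

The union bound gives $4\log p$ in all three cases. No design attains that value when $\log p=o(n)$.

## 3. R squared screening under dependence

### 3.1 Thresholds calibrated under independence

The next theorem compares an arbitrary design directly with the independent one.

**Theorem 3.** *Let $0\le r<1$ and put $\alpha=P_0(R^2_{pn}\ge r)$. For all $p$ and $n$ and every design $X$,*
$$
P_X\big(R^2_{pn}\ge r\big)\le C\alpha\,\{\log(e/\alpha)\}^{(k-1)/2}.
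$$

Hence a screening threshold whose level tends to zero under independence has the same property under any dependence. These thresholds can be described exactly.

**Corollary 2.** *Let $p\to\infty$, with arbitrary $n=n_p$ and $r=r_p\in[0,1)$. Then*
$$
\sup_XP_X(R^2_{pn}\ge r)\to0\quad\text{if and only if}\quad N_{p,n}(1)\bar F(r)\to0 .
$$
*In particular, for $k=2$, the threshold in (1.1) with $\delta=0$ has vanishing level over all designs if and only if $\log p=o(n)$.*

### 3.2 Sharpness

Split the covariates into $k$ groups whose sizes differ by at most one. Let $F_1,\dots,F_k,B_1,\dots,B_p$ be independent standard normal variables, and set
$$
X_i=F_j-\frac1k\sum_{h=1}^kF_h+\epsilon_pB_i\qquad\text{for $i$ in group $j$}, \tag{3.1}
$$
where $0<\epsilon_p\to0$. For $k=2$, changing the signs in one group turns (3.1) into the equicorrelated model, with correlation tending to one.

**Theorem 4.** *Let the rows of $X$ be independent copies of (3.1). Define $r^*_{p,n}(\alpha)$ by $P_0(R^2_{pn}\ge r^*_{p,n}(\alpha))=\alpha$. For every fixed $0<\alpha<1$,*
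$$
\liminf_{p\to\infty}\ \inf_{n\ge(\log p)^2}P_X\big(R^2_{pn}\ge r^*_{p,n}(\alpha)\big)\ge c\alpha\,\{\log(e/\alpha)\}^{(k-1)/2}.
$$
*The same bound holds with $r_{p,n}(\alpha)$ in place of $r^*_{p,n}(\alpha)$.*

Thus the logarithmic factor in Theorems 1 and 3 cannot be reduced. In particular, Šidák's comparison does not extend to pairs, even up to a constant factor. In model (3.1), a subset with one covariate from each group fits the sum of $k$ extreme noise terms using a single direction. Its other $k-1$ directions are then free to fit the common factors.

## 4. Discussion

Independent covariates are nearly least favorable for R squared screening. Dependence can raise the quantiles of $T_{pn}$ only by a bounded amount, and its largest effect on the level is the factor $\{\log(e/\alpha)\}^{(k-1)/2}$.

Our constants are not explicit, so the results give the order of the right correction and not a numerical critical value. Finding the best constant, or an exactly least favorable design at a given level, remains open. So does the case of growing $k$. Theorem 4 needs some lower bound on $n$, since Theorem 2 and the union bound show that the inflation is bounded by a constant when $n=O(\log p)$. We have not determined its exact order for $\log p\ll n\ll(\log p)^2$.

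## Appendix: Technical Proofs

**Notation and preliminary estimates.** We write $|\cdot|$ for the Euclidean norm, $z_W$ for the orthogonal projection of $z$ on $W$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Also, $E[Y;A]=E[Y1_A]$, and $a\asymp b$ means $cb\le a\le Cb$. Put
$$
m=n-1,\quad \ell=\log p,\quad \lambda=2\ell-\log\ell,\quad \omega=L_\alpha+\ell^2/m,\quad \theta=\theta_{p,n}(\alpha),\quad t=m\,r_{p,n}(\alpha).
$$
Identify $\mathbf 1^\perp$ with $\mathbb R^m$, and let $x_1,\dots,x_p$ be the centered columns. The centered response, rescaled to length $\sqrt m$, is a vector $Z$ that is uniform on the sphere of that radius and independent of $X$. For a tuple $s\in\{1,\dots,p\}^k$, let $H_s=\mathrm{span}(x_{s_1},\dots,x_{s_k})$. Then
$$
M:=mR^2_{pn}=\max_s|Z_{H_s}|^2,
$$
and Theorems 1 and 2 concern $P(M\ge t)$.

Let $\eta=\eta(k)>0$ be small. If $\theta>\eta$, the union bound gives $P(M\ge t)\le\eta^{1-k}\alpha$, which proves the upper bounds in both theorems. Unless stated otherwise, we therefore assume
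$$
\theta\le\eta. \tag{A.1}
$$
This implies $\ell\ge1/\eta$, $\ell\le2\eta m$, and $\theta\ell\le\omega\le2\theta\ell\le2\eta\ell$. The constants in estimates derived under (A.1) do not depend on $\eta$, which is chosen after them.

Let $\psi(u)=-\frac m2\log(1-u/m)$. On $[0,m/2]$ we have $\frac12\le\psi'\le1$ and $u\le2\psi(u)\le u+u^2/m$. If $\dim W=d\in[1,2k]$, then $Z_W$ has density $c_{m,d}(1-|z|^2/m)^{(m-d-2)/2}$, with $c_{m,d}\asymp1$. Hence, for $|z|^2\le m/2$ and $1\le u\le m/2$,
$$
\text{the density of $Z_W$ at $z$ is}\ \asymp e^{-\psi(|z|^2)},\qquad P(|Z_W|^2\ge u)\asymp u^{d/2-1}e^{-\psi(u)}. \tag{A.2}
$$
Applying (A.2) to (2.1) gives
$$
\ell\le t\le4k\ell,\qquad e^{-\psi(t)}\asymp\alpha p^{-k}\ell^{k/2}\omega^{1-k},\qquad t\ge k\lambda-C\omega . \tag{A.3}
$$
For a unit vector $e$ and $0\le L\le\ell$, (A.2) also gives
$$
P\big(\langle Z,e\rangle^2>\lambda+2L\big)\le Ce^{-L}/p . \tag{A.4}
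$$
Finally, if $0\le\dim W\le2k$, then given $Z_W$ the vector $Z-Z_W$ is uniform on a sphere of radius at most $\sqrt m$ in $W^\perp$. The usual bound for spherical caps yields
$$
P\big(|\langle Z-Z_W,e\rangle|>u\ \big|\ Z_W\big)\le2e^{-u^2/4}. \tag{A.5}
$$

### Proof of Theorem 1

We condition on $X$ and use five lemmas. The first measures the gain from having nearly orthogonal directions.

**Lemma 1.** *Let $u_1,\dots,u_k$ be unit vectors with $|\langle u_i,u_j\rangle|\le1/(8k)$ for $i\ne j$, and let $U$ be their span. Let $\dim H\le k$ and $W=U+H$. For $\ell\le\tau\le4\ell$, $0<\Delta\le\ell/2$ and $1\le D\le\sqrt\ell$, put*
$$
G=\{z\in W:\ |z_H|^2\ge t,\ \ |z-z_U|\le D,\ \ \tau-\Delta\le\langle u_j,z\rangle^2\le\tau\ \text{for all }j\}.
$$
*Then, for $y\ge0$,*
$$
P\big(Z_W\in G,\ |Z_W|^2\ge t+y\big)\le C\alpha p^{-k}(D\Delta/\omega)^{k-1}e^{-y/4}.
$$

*Proof.* On $G$ we have $t\le|z|^2\le C\ell\le m/2$. We show that, for $y\ge1$,
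$$
\mathrm{vol}\big(G\cap\{|z|^2\le t+y\}\big)\le Cy^{1+k/2}\ell^{-k/2}(D\Delta)^{k-1}. \tag{A.6}
$$
The lemma then follows by summing over unit intervals of $|z|^2$, using (A.2), (A.3) and $\psi'\ge\frac12$.

Write a point of the set in (A.6) as $z=u+w$, with $u\in U$ and $w\in W_0=W\cap U^\perp$. Fix $w$ and use the coordinates $\zeta_j=\langle u_j,u\rangle$, whose Jacobian is of order one. The vector $\zeta$ lies in one of $2^k$ cubes of side at most $\Delta/\sqrt\ell$.

If $\Gamma$ is the Gram matrix of the $u_j$, then $|u|^2=\zeta^T\Gamma^{-1}\zeta$, and the absolute row sums of $\Gamma^{-1}-I$ are at most $1/7$. So on each cube the derivative of $|u|^2$ in $\zeta_1$ has modulus at least $\sqrt\ell$. Since $|u|^2$ is confined to an interval of length $y$, the section at $w$ has volume at most $Cy\ell^{-k/2}\Delta^{k-1}$.

It remains to bound the volume of the possible $w$. If $\dim W_0<k$, it is at most $CD^{k-1}$. Otherwise, the projection from $H$ to $W_0$ is a bijection, and it maps the ball of radius $\sqrt t$ onto a solid ellipsoid $\mathcal E$. The point $z$ is within $2\sqrt y$ of the sphere of radius $\sqrt t$ in $H$. Hence $w$ is within $2\sqrt y$ of $\partial\mathcal E\cap\mathcal B$, where $\mathcal B$ is the centered ball of radius $3D\sqrt y$ in $W_0$.

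The nearest-point map onto the convex set $\mathcal E\cap\mathcal B$ is 1-Lipschitz, and the image of $\partial\mathcal B$ under it contains $\partial\mathcal E\cap\mathcal B$. This last set can therefore be covered by $CD^{k-1}$ balls of radius $\sqrt y$. The possible $w$ have volume at most $CD^{k-1}y^{k/2}$, which proves (A.6). ∎

Let $S$ be the first tuple, in lexicographic order, that attains $M$. Write the best fit as
$$
V=Z_{H_S}=\sum_{j=1}^ka_jx_{S_j},
$$
using the coefficients of least norm. These objects are functions of $Z$, and we regard events as subsets of the sphere.

For $2\le L\le\sqrt\eta\,\ell$, call an event $A\subset\{M\ge t\}$ **$L$-regular** if, for each $s$, there are a subspace $W_s\supset H_s$ of dimension at most $2k$ and a Borel set $G_s\subset\{z\in W_s:|z|^2\le t+L\}$ such that
$$
A\cap\{S=s\}\subset\{Z_{W_s}\in G_s\},\qquad P(Z_{W_s}\in G_s)\le e^Lp^{-k}.
$$
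For such an event, put $\tilde V=Z_{W_S}$. Then
$$
P(A,\,S=s)\le e^Lp^{-k},\qquad |\tilde V-V|^2=|\tilde V|^2-|V|^2\le L\ \text{ on }A. \tag{A.7}
$$
For any deterministic unit vectors $e_s$, summing (A.5) over the events $\{Z_{W_s}\in G_s\}$ gives
$$
P\big(A,\ |\langle Z-\tilde V,e_S\rangle|>u\big)\le2e^{L-u^2/4}. \tag{A.8}
$$
Since $V=Z-(Z-\tilde V)-(\tilde V-V)$, it follows from (A.5), (A.7) and (A.8) that
$$
\sup_{|e|=1}\|\langle V,e\rangle1_A\|_L\le C\sqrt L . \tag{A.9}
$$

The next lemma shows that the best fits to two independent responses are nearly orthogonal. It uses the reverse hypercontractive inequality of Borell (1982), with exponents $-1$ and $1/2$. Let $\gamma$ be the standard Gaussian measure in any dimension, and let $Tg(y)=\int g(\frac12y+\frac{\sqrt3}2\xi)\,d\gamma(\xi)$. The inequality states that, for $g\ge0$,
$$
\Big(\int(Tg)^{-1}d\gamma\Big)^{-1}\ge\Big(\int\sqrt g\,d\gamma\Big)^2 .
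$$
In particular, if $g$ is a bounded probability density with respect to $\gamma$, then
$$
\int(Tg)^{-1}d\gamma\le\sup g. \tag{A.10}
$$

**Lemma 2.** *Let $A$ be $L$-regular. There is $A_1\subset A$ with $P(A\setminus A_1)\le e^{-L}$ such that, for an independent copy $(Z',V')$ of $(Z,V)$,*
$$
E\big[e^{|\langle V,V'\rangle|/4};\ Z\in A_1,\ Z'\in A_1\big]\le e^{C(L+\omega)} .
$$

*Proof.* Let $\phi(s,z)=P(A,\,S=s\mid Z_{W_s}=z)$, and put $A_1=A\cap\{\phi(S,\tilde V)\ge e^{-2L}\}$. Then
$$
P(A\setminus A_1)\le e^{-2L}\sum_sP(Z_{W_s}\in G_s)\le e^{-L}.
$$
Let $\varrho$ be a $\chi_m$ variable conditioned to lie in $[\sqrt m,\sqrt m+1]$, and let $\xi\sim N(0,I_m)$, with $Z,\varrho,\xi$ independent. Put
$$
\Xi=\varrho Z/\sqrt m,\qquad Y=\tfrac12\Xi+\tfrac{\sqrt3}2\xi .
$$
The conditioning event has probability at least $c$. So the laws of $\Xi$ and $Y$ are bounded by $C\gamma$.

Now condition on $A_1$ and on $(S,\tilde V)=(s,z)$. Write $W=W_s$ and $v=z_{H_s}$, so that $V=v$. By (A.7), $|\Xi_W-v|\le1+\sqrt L$.

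The direction and the length of $\Xi_{W^\perp}$ are independent. The direction has density at most $e^{2L}$ with respect to the uniform law. The length $\varrho(1-|z|^2/m)^{1/2}$ has Lebesgue density at most $C$, is at least $\sqrt{m/2}$, and is within $C\sqrt\omega$ of $\sqrt m$. On that range the $\chi_{m-\dim W}$ density is at least $e^{-C\omega}$, because it is at least $c$ at its mode and its logarithm has second derivative at least $-3$ on $[\sqrt{m/2},\infty)$. Hence $\Xi_{W^\perp}$ has a density $g\le e^{C(L+\omega)}$ with respect to the standard Gaussian measure on $W^\perp$.

Let $f$ be the conditional Lebesgue density of $Y$, and let $f_v$ be the density of $N(v/2,I_m)$. With $b=y_W-v/2$, we have
$$
\tfrac23\big|y_W-\tfrac12\Xi_W\big|^2\le\tfrac56|b|^2+\tfrac56|\Xi_W-v|^2 .
$$
If $\varphi$ is the standard normal density on $W^\perp$, it follows that
$$
f(y)\ge e^{-CL}e^{-5|b|^2/6}\,(Tg)(y_{W^\perp})\,\varphi(y_{W^\perp}),\qquad f_v(y)\le e^{-|b|^2/2}\varphi(y_{W^\perp}).
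$$
By (A.10), $\int f_v^2/f\le e^{C(L+\omega)}$. The Cauchy–Schwarz inequality then gives, for every $h\ge0$,
$$
\Big(\int hf_v\Big)^2\le e^{C(L+\omega)}\int h^2f .
$$

Take $h(y)=E[\exp(\langle V,y\rangle/2-|V|^2/8);A_1]$, where the expectation is unconditional. This function is in $L^2(\gamma)$ because $V$ is bounded, and $\int h^2d\gamma=E[\int hf_V;A_1]$. Averaging the last inequality over $(S,\tilde V)$ gives
$$
\Big(\int h^2d\gamma\Big)^2\le e^{C(L+\omega)}E\,h(Y)^2\le Ce^{C(L+\omega)}\int h^2d\gamma .
$$
Thus $\int h^2d\gamma\le e^{C(L+\omega)}$. The lemma follows because, for either sign,
$$
E\big[e^{\pm\langle V,V'\rangle/4};\ Z,Z'\in A_1\big]=\int h(y)h(\pm y)\,d\gamma(y)\le\int h^2d\gamma .\qquad∎
$$

The third lemma bounds the conditional mean of a vector lying in a small subspace about which $Z$ carries little information.

**Lemma 3.** *Let $(E_i)_{i\in\mathcal I}$ be a finite family of subspaces of dimension at most $d$. Let $I$ be a random index, and let $w\in E_I$ be a bounded random vector. Suppose that $P(I=i,\,w\ne0\mid Z)\le K/|\mathcal I|$ for all $i$. Then, for $q\ge2$,*
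$$
\big\|\,|E(w\mid Z)|\,\big\|_q\le dK^{1/q}\sup_{|e|=1}\|\langle w,e\rangle\|_q .
$$

*Proof.* Define a seminorm $\nu_i$ by $\nu_i(e)^q=|\mathcal I|\,E[|\langle w,e\rangle|^q;I=i]$. Its kernel has codimension at most $d$, and $w$ is almost surely orthogonal to that kernel on $\{I=i\}$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(e_{i,j})_j$ represent such a basis for $\nu_i$ modulo its kernel, and put $\kappa=\sum_j|\langle w,e_{I,j}\rangle|$. Then $E\kappa^q\le d^q$, and almost surely $|\langle w,e\rangle|\le\kappa\,\nu_I(e)$ for all $e$. Moreover,
$$
E\big[\nu_I(e)^q1_{\{w\ne0\}}\mid Z\big]\le\frac K{|\mathcal I|}\sum_i\nu_i(e)^q=K\|\langle w,e\rangle\|_q^q .
$$
Since $q\ge2$, the conditional Cauchy–Schwarz inequality gives
$$
|\langle E(w\mid Z),e\rangle|\le E(\kappa^q\mid Z)^{1/q}K^{1/q}\|\langle w,e\rangle\|_q .
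$$
Take the supremum over a countable dense set of unit vectors, and then take the $L^q$ norm. ∎

We can now construct the directions that replace the columns of $X$.

**Lemma 4.** *Let $A$ be $L$-regular. There are deterministic unit vectors $u_{j,i}$, for $j\le k$ and $i\le p$, with the following property. On $A$, outside an event of probability $Ce^{-L}$, the vectors $u_j=u_{j,S_j}$ satisfy*
$$
\Big|V-\sum_jb_ju_j\Big|\le C\sqrt L,\qquad |b_jb_{j'}\langle u_j,u_{j'}\rangle|\le C(L+\omega)\quad(j\ne j') \tag{A.11}
$$
*for some scalars $b_1,\dots,b_k$ depending on $Z$.*

*Proof.* Take $A_1$ from Lemma 2. Call $(j,i)$ active if $P(A_1,S_j=i)>e^{-L}/p$. For an inactive pair, put $B_{j,i}=A_1\cap\{S_j=i\}$.

For an active pair, choose a number $h_{j,i}\ge0$ and a set $B_{j,i}\subset A_1\cap\{S_j=i\}$ of probability exactly $e^{-L}/p$. Choose them so that $|a_j|\ge h_{j,i}$ on $B_{j,i}$, and $|a_j|\le h_{j,i}$ on the rest of $A_1\cap\{S_j=i\}$. This is possible because the law of $Z$ has no atoms. Put $A_2=A_1\setminus\bigcup_{j,i}B_{j,i}$. Then $P(A_1\setminus A_2)\le ke^{-L}$, and on $A_2$ every pair $(j,S_j)$ is active.

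For each active pair, draw $Z^{j,i}$ from the law of $Z$ given $B_{j,i}$. These draws are independent of each other and of $Z$. Let $S^{j,i}$, $V^{j,i}$ and $a^{j,i}$ be the associated tuple, fit and coefficients. Define
$$
Y^{j,i}=\frac{h_{j,i}}{a_j^{j,i}}V^{j,i},\qquad\mu_{j,i}=EY^{j,i},\qquad c_j=\frac{a_j}{h_{j,S_j}}\ \text{ on }A_2,
$$
with $0/0=0$. Both ratios have modulus at most one. Put
$$
w=V-\sum_jc_jY^{j,S_j}\ \text{ on }A_2,\qquad w=0\ \text{ elsewhere}.
$$

The $j$th term in the expansion of $c_jY^{j,S_j}$ is exactly $a_jx_{S_j}$, so all the terms of $V$ cancel. Hence $w$ lies in the span of the $k(k-1)$ columns indexed by
$$
I=\big(S^{j,S_j}_{j'}\big)_{j\ne j'}\in\{1,\dots,p\}^{k(k-1)},
$$
where $I$ is defined arbitrarily outside $A_2$. By (A.7), each value of $S^{j,i}$ has probability at most $e^{2L}p^{1-k}$. So the hypothesis of Lemma 3 holds with $K=e^{2kL}$.

Since $P(A,S_j=i)\le e^L/p$, the bound (A.9) gives, for every unit vector $e$,
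$$
E\big[|\langle Y^{j,S_j},e\rangle|^L;A_2\big]\le e^{2L}\sum_iE\big[|\langle V,e\rangle|^L;B_{j,i}\big]\le(C\sqrt L)^L .
$$
Thus $\|\langle w,e\rangle\|_L\le C\sqrt L$. On $A_2$ we have $E(w\mid Z)=V-\sum_jc_j\mu_{j,S_j}$. By Lemma 3 with $q=L$ and Markov's inequality, this vector has length at most $C\sqrt L$ outside an event of probability $e^{-L}$.

For $j\ne j'$, we have $P(A,S_j=i,S_{j'}=i')\le e^Lp^{-2}$. Jensen's inequality and Lemma 2 give
$$
E\big[e^{|\langle\mu_{j,S_j},\,\mu_{j',S_{j'}}\rangle|/4};A_2\big]
\le e^{3L}\sum_{i,i'}E\big[e^{|\langle V,V'\rangle|/4};Z\in B_{j,i},Z'\in B_{j',i'}\big]\le e^{C(L+\omega)} .
$$
So these inner products have modulus at most $C(L+\omega)$ outside an event of probability $Ce^{-L}$.

Take $u_{j,i}=\mu_{j,i}/|\mu_{j,i}|$ and $b_j=c_j|\mu_{j,S_j}|$. If the pair is inactive or $\mu_{j,i}=0$, let $u_{j,i}$ be any unit vector. ∎

**Lemma 5.** *There is $C_1=C_1(k)$ with the following property. If $A$ is $L$-regular, there are an event $A'\subset A$ with $P(A\setminus A')\le C_1e^{-L}$, subspaces $W'_s\supset H_s$ of dimension at most $2k$, and Borel sets $G'_s\subset\{z\in W_s':|z|^2\ge t\}$, such that $A'\cap\{S=s\}\subset\{Z_{W'_s}\in G'_s\}$ and, for $y\ge0$,*
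$$
P\big(Z_{W'_s}\in G'_s,\ |Z_{W'_s}|^2\ge t+y\big)\le C_1\alpha p^{-k}\big\{\sqrt L\,(1+L/\omega)\big\}^{k-1}e^{-y/4}.
$$

*Proof.* With the vectors of Lemma 4, let $U_s=\mathrm{span}(u_{1,s_1},\dots,u_{k,s_k})$ and $W'_s=U_s+H_s$. Put $\tau=\lambda+2L$. Let $A'$ be the part of $A$ on which (A.11) holds and
$$
\max_{j,i}\langle u_{j,i},Z\rangle^2\le\tau,\qquad |(Z-\tilde V)_{W'_S}|\le C\sqrt L .
$$
Then $P(A\setminus A')\le Ce^{-L}$, by Lemma 4, by (A.4), and by (A.8) applied to orthonormal bases of the $W'_s$.

On $A'$, put $v=\sum_jb_ju_j$ and $\zeta_j=\langle u_j,Z\rangle$. By (A.7) and (A.11), $|Z_{W'_S}-v|\le D:=C\sqrt L$. Therefore
$$
2\langle v,Z\rangle-|v|^2=|Z_{W'_S}|^2-|Z_{W'_S}-v|^2\ge t-CL .
$$
By (A.11), $\sum_jb_j^2\le|v|^2+C(L+\omega)$. Together with (A.3), this gives
$$
\sum_j\zeta_j^2-\sum_j(\zeta_j-b_j)^2=2\langle v,Z\rangle-\sum_jb_j^2\ge k\tau-\Delta,\qquad\Delta:=C(L+\omega).
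$$
Since each $\zeta_j^2$ is at most $\tau$, we conclude that $\tau-\Delta\le\zeta_j^2\le\tau$ and $(\zeta_j-b_j)^2\le\Delta$.

Now $\Delta\le C\sqrt\eta\,\ell$. For small $\eta$ it follows that $|b_j|\ge\sqrt\ell$, and then (A.11) gives $|\langle u_j,u_{j'}\rangle|\le1/(8k)$. For tuples $s$ that violate this last inequality, put $G'_s=\emptyset$. For the others, let $G'_s$ be the set in Lemma 1, with $U=U_s$ and $H=H_s$. That lemma gives the stated bound. ∎

To finish the proof, choose $K\ge16$ such that $C_1(2L^{3/2})^{k-1}\le e^{L/16}$ for all $L\ge K$. For an $L$-regular event $A$ with $L\ge K$, Lemma 5 has two consequences.

1. Taking $y=0$ and summing over $s$ gives
$$P(A)\le C_1e^{-L}+C_1\alpha\{\sqrt L(1+L/\omega)\}^{k-1}.$$
2. The event $A''=A'\cap\{|Z_{W'_S}|^2\le t+L/2\}$ is $(L/2)$-regular. Taking $y=L/2$ gives $P(A\setminus A'')\le2e^{-L/16}$.

Put $L^{(i)}=2^iKL_\alpha$, and let $J\ge0$ be the least integer with $L^{(J)}\ge4k\log\ell$. For small $\eta$,
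$$
L^{(J)}\le\max(K\eta\ell,\,8k\log\ell)\le\sqrt\eta\,\ell .
$$
We have $\bar F(t/m)\le\alpha\ell^{k-1}p^{-k}$. So the event $\{t\le M\le t+L^{(J)}\}$ is $L^{(J)}$-regular, with $W_s=H_s$ and $G_s=\{t\le|z|^2\le t+L^{(J)}\}$. By (A.2) and the union bound,
$$
P(M>t+L^{(J)})\le C\alpha\ell^{k-1}e^{-L^{(J)}/2}\le C\alpha .
$$

Apply the second consequence $J$ times. This leaves an $L^{(0)}$-regular event, and discards probability at most $2\sum_{i\ge1}e^{-L^{(i)}/16}\le C\alpha$. Since $L^{(0)}=KL_\alpha\le K\omega$, the first consequence bounds the probability of the remaining event by $C\alpha L_\alpha^{(k-1)/2}$. ∎

### Proof of Theorem 2

After rescaling, the $x_i$ are independent uniform unit vectors.

**Upper bound.** Assume (A.1), and put $\tau=\lambda+2L_\alpha$. By (A.4), $P(\max_i\langle x_i,Z\rangle^2>\tau)\le C\alpha$. For a tuple $s$ of distinct indices, let $\rho=\max_{i\ne j}|\langle x_{s_i},x_{s_j}\rangle|$ and $\Delta=C(\omega+\rho\ell)$. We claim that
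$$
P\big(|Z_{H_s}|^2\ge t,\ \max_j\langle x_{s_j},Z\rangle^2\le\tau\ \big|\ X\big)\le C\alpha p^{-k}(\Delta/\omega)^{k-1}.
$$
If $\rho$ is below a small constant, then on this event
$$\sum_j\langle x_{s_j},Z\rangle^2\ge(1-k\rho)t\ge k\tau-\Delta,$$
and Lemma 1 applies with $U=H=H_s$ and $D=1$. Otherwise $\Delta\ge c\ell$, and the claim follows from (2.1).

Since $E\rho^{k-1}\le Cm^{-(k-1)/2}$ and $\ell/\sqrt m\le\omega$, we have $E(\Delta/\omega)^{k-1}\le C$. Summing over $s$ proves the upper bound.

**Lower bound.** Form $k$ disjoint groups of $\lfloor p/k\rfloor$ indices, and consider the tuples $s$ with $s_j$ in group $j$. We will define events $E_s\subset\{|Z_{H_s}|^2\ge t\}$ by a common rotation-invariant rule in $(Z,x_{s_1},\dots,x_{s_k})$, so that
$$
P(E_s)\ge c\alpha p^{-k},\qquad P\big(E_s\mid Z,(x_{s_j})_{j\in J}\big)\le Cp^{d-k} \tag{A.12}
$$
for every $J\subset\{1,\dots,k\}$ of size $d\in[1,k-1]$.

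By rotation invariance, disjoint tuples give independent events. So the number $Q$ of events $E_s$ that occur satisfies $EQ\ge c\alpha$ and $EQ^2\le(EQ)^2+C\,EQ$. This yields
$$P(M\ge t)\ge(EQ)^2/EQ^2\ge c\alpha.$$
It remains to construct the events. Write $H=H_s$ and $H'=\mathrm{span}(x_{s_j}:j\in J)$.

*Case 1: $\theta\le\eta$.* Let $b=\epsilon\omega+C_2\sqrt\omega$, where $\epsilon$ is a small constant and $C_2$ is a large one. Put $v=\sqrt{t/k}\sum_jx_{s_j}$, and let $E_s$ be the event that
$$
\max_{i\ne j}|\langle x_{s_i},x_{s_j}\rangle|\le m^{-1/2},\qquad t\le|Z_H|^2\le t+1,\qquad|Z_H-v|\le b/\sqrt\ell .
$$
The first condition has probability at least $c$, and it implies $|v|^2=t+O(\sqrt\omega)$. For large $C_2$, every centered sphere in $H$ with squared radius in $[t,t+1]$ then passes within $b/(2\sqrt\ell)$ of $v$. As $b\le C\eta\ell$, the last two conditions define a set of volume at least $cb^{k-1}\ell^{-k/2}$. By (A.2) and (A.3), $P(E_s)\ge c\epsilon^{k-1}\alpha p^{-k}$.

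The conditional probability in (A.12) is invariant under orthogonal maps that fix $H'$ pointwise, so it depends on $Z$ only through $Z_{H'}$. It therefore suffices to bound the probability of $E_s$ given $Z_{H'}$ and all $k$ columns.

On $E_s$ we have $|Z_{H'}|^2=dt/k+O(b)$. The vector $Z_H-Z_{H'}$ must lie in a given ball of radius $b/\sqrt\ell$, and in a shell of radius $\asymp\sqrt\ell$ and thickness $O(\ell^{-1/2})$. Their intersection has $(k-d)$-dimensional volume at most $Cb^{k-d-1}\ell^{-(k-d)/2}$. By (A.2), the conditional density there is at most $C\exp\{-\psi(t)+\psi(dt/k)+Cb\}$.

The power series of $\psi$ gives $\psi(dt/k)\le(d/k)\psi(t)-c\ell^2/m$. By (A.3), the conditional probability is thus at most
$$
Cp^{d-k}b^{k}\alpha^{1/k}e^{Cb-c\ell^2/m}\le Cp^{d-k}b^ke^{Cb-c\omega}.
$$
This is at most $Cp^{d-k}$ when $\epsilon$ is small.

*Case 2: $\theta>\eta$.* Now $\eta$ is fixed, and constants may depend on it. Put $\Lambda=\log(p^k/\alpha)$, so that $e^{-\Lambda}\le\bar F(t/m)$. If $\Lambda$ is bounded, a single subset gives $P(M\ge t)\ge c$. We may therefore assume that $\Lambda$ is large. Below, $o(1)$ refers to $\Lambda\to\infty$, uniformly in the other parameters.

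Put $a=(m-k)/2\ge\frac12$. If $B\sim\mathrm{Beta}(a,j/2)$ with $1\le j\le k$, then $-a\log B$ has density $\asymp e^{-y}\min(y,a)^{j/2-1}$. Hence
$$
u^{-1}\log P(-a\log B\ge u)\to-1\quad\text{as }u\to\infty,\ \text{uniformly in }a. \tag{A.13}
$$
Define $r<r'$ by $\bar F(r)=e^{-\Lambda}$ and $\bar F(r')=e^{-\Lambda}/2$. By (A.13), both $u=-a\log(1-r)$ and $u'=-a\log(1-r')$ equal $(1+o(1))\Lambda$. Concavity gives $r'/r\le u'/u=1+o(1)$.

Write $R_J^2=|Z_{H'}|^2/m$. For a small constant $\epsilon$, let
$$
E_s=\big\{r\le R_s^2\le r',\ \ R_J^2\le(|J|/k+\epsilon)R_s^2\ \text{ for all }J\big\}.
$$
The second condition depends only on the columns and the direction of $Z_H$, so it is independent of $R_s^2$. It holds when the columns are nearly orthonormal and $Z_H$ points nearly along their sum. This has probability at least $c(\epsilon)>0$, uniformly in $m$. The first bound in (A.12) follows.

On $E_s$ we have $R_J^2\le(d/k+2\epsilon)r$. Given $Z$ and the columns in $J$, the ratio $(1-R_s^2)/(1-R_J^2)$ has the $\mathrm{Beta}(a,(k-d)/2)$ distribution. Since $\theta>\eta$, at least one of the following applies.

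* If $L_\alpha>\eta\ell/2$, then $k\ell\le(1-c)\Lambda$. Convexity gives $-a\log(1-R_J^2)\le(d/k+2\epsilon)u$. By (A.13), the conditional probability of $E_s$ is at most $\exp\{-(1-d/k-2\epsilon-o(1))\Lambda\}$. This is at most $p^{d-k}$ for small $\epsilon$.
* If $\ell>\eta n/2$, then $r\in[1-e^{-\eta},1]$. On this compact interval, $1-(d/k)r>(1-r)^{d/k}$. Hence $1-(d/k+2\epsilon)r\ge(1-r)^{d/k-\epsilon}$ throughout the interval for small $\epsilon$. By (A.13), the conditional probability is at most $\exp\{-(1-d/k+\epsilon-o(1))\Lambda\}\le p^{d-k}$.

This proves (A.12) in both cases. ∎

### Proof of Theorem 3

Let $c_0\le1$ be the lower constant in Theorem 2. If $\alpha\ge c_0/2$, the claim is trivial. Otherwise put $\alpha'=2\alpha/c_0$. Then $P_0(R^2_{pn}\ge r_{p,n}(\alpha'))>\alpha$, so $r>r_{p,n}(\alpha')$. Now apply Theorem 1 at level $\alpha'$. ∎

### Proof of Corollaries 1 and 2

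Write $N=N_{p,n}(1)$, so that $N\le N_{p,n}(\alpha)\le L_\alpha^{k-1}N$. Theorems 1 and 2 give
$$
\sup_XP_X\big(N\bar F(R^2_{pn})\le\alpha L_\alpha^{1-k}\big)\le C\alpha L_\alpha^{(k-1)/2},\qquad
P_0\big(N\bar F(R^2_{pn})\le\alpha\big)\ge c\alpha . \tag{A.14}
$$
These inequalities prove the two directions of Corollary 2. For $k=2$ and $r=1-p^{-4/(n-3)}$, we have $N\bar F(r)=\theta_{p,n}(1)$. This tends to zero exactly when $\log p=o(n)$.

For Corollary 1, note that $T_{pn}=-2\log\bar F(R^2_{pn})$. The first inequality in (A.14) gives $T_{pn}\le2\log N+O_P(1)$. In the three cases, $\theta_{p,n}(1)$ has order $1/\ell$, $\ell/n$ and $1$, respectively.

For the reverse bound under $P_0$, split the covariates into $b$ blocks of size $p'=\lfloor p/b\rfloor$. The block maxima are independent, by rotation invariance. By (A.14) with $\alpha=1$, for fixed $b$ and large $p$,
$$
\bar F(R^2_{pn})\le1/N_{p',n}(1)\le(2b)^2/N
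$$
with probability at least $1-(1-c)^b$. Since $b$ is arbitrary, $T_{pn}\ge2\log N-O_P(1)$. ∎

### Proof of Theorem 4

Fix $\alpha$, and let $n\ge\ell^2$. For large $p$, (A.1) holds, $\omega\le3L_\alpha$ and $t^2/m\le C$. By (A.3) and $t\le2\psi(t)$,
$$
\frac t{1-t/m}\le k\lambda+2y,\qquad y:=L_\alpha+(k-1)\log L_\alpha+C. \tag{A.15}
$$

Choose coordinates in which $Z=(\sqrt m,0,\dots,0)$. The $m$ rows of the centered design are still independent copies of (3.1). Let $F=(F_1,\dots,F_k)$ and $(B_i)$ generate the first row $\xi$, and let $s_j$ maximize $B_i$ over group $j$.

Put $\Pi=I_k-\mathbf 1\mathbf 1^T/k$. Any subset with one covariate from each group has covariance matrix $\Sigma=\Pi+\epsilon_p^2I_k$. Therefore
$$
M^*:=\xi_s^T\Sigma^{-1}\xi_s=\frac1k\Big(\sum_jB_{s_j}\Big)^2+\frac{|\Pi(F+\epsilon_pB_s)|^2}{1+\epsilon_p^2}.
$$

Let $\mathsf W$ be the Gram matrix of the columns in $s$ with the first row removed. It is Wishart with $m-1$ degrees of freedom and scale $\Sigma$, and it is independent of the first row. Hence
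$$
\frac{R_s^2}{1-R_s^2}=\xi_s^T\mathsf W^{-1}\xi_s=\frac{M^*}{\chi^2_{m-k}},
$$
where the chi-squared variable is independent of $M^*$ (Muirhead, 1982, Theorem 3.2.12). Since $P(\chi^2_{m-k}\le m)\ge\frac12$, (A.15) gives
$$
P_X(M\ge t)\ge\tfrac12P(M^*\ge k\lambda+2y).
$$
The right side does not depend on $n$.

As $p\to\infty$, the variables $\sqrt\lambda(B_{s_j}-\sqrt\lambda)$ converge in law to independent variables $G_j$ with distribution function $\exp\{-e^{-u}/(2k\sqrt\pi)\}$. In particular, $\Pi B_s\to0$ in probability, and
$$
\tfrac12(M^*-k\lambda)\ \xrightarrow{d}\ G_1+\dots+G_k+\tfrac12\chi^2_{k-1},
$$
with independent summands. Each $G_j$ has density at least $ce^{-u}$ on $(0,\infty)$. The upper tail of the limit is thus at least $c$ times that of a gamma variable with shape $k+(k-1)/2$. Consequently,
$$
\liminf_{p\to\infty}\ \inf_{n\ge\ell^2}P_X(M\ge t)\ge cy^{3(k-1)/2}e^{-y}\ge c\alpha L_\alpha^{(k-1)/2}.
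$$

This proves the claim for $r_{p,n}(\alpha)$. If $C_0\ge1$ is the upper constant in Theorem 2, then $r^*_{p,n}(\alpha)\le r_{p,n}(\alpha/(2C_0))$. Applying the last bound at level $\alpha/(2C_0)$ proves the claim for $r^*_{p,n}(\alpha)$. ∎

## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics* 12, 3736–3757.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics* 41, 802–837.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180, 225–234.

Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *Journal of Multivariate Analysis* 107, 24–39.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, 849–911.

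Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *The Annals of Statistics* 46, 989–1017.

Gong, S., Zhang, K. and Liu, Y. (2019). Penalized linear regression with high-dimensional pairwise screening. arXiv:1902.03308.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Transactions on Information Theory* 63, 4572–4584.
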